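# Active Learning with Expert Advice: The Optimal Number of Queries for Mistake-Free Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

An active forecaster sees the advice of $N$ experts for free but pays for every question it puts to an oracle. We determine how many questions are needed to forecast $T$ rounds without a mistake. The advice is drawn independently from an arbitrary unknown distribution, the outcome is an unknown weighted vote of the experts, and the oracle may be asked about any advice vector. For large $N$, the optimal expected number of queries is $\Theta(T)$ when $T\le N\ln N$, and

$$\Theta\Big(N\ln\frac TN\cdot\frac{\ln N}{\ln\ln N}\Big)$$

when $T\ge N\ln N$. No margin or precision assumption is made. The information-theoretic rate $N\ln(T/N)$ is therefore unattainable, and it remains so if $\sqrt N\ln T$ mistakes are allowed. We also prove that labeling $N\ln N$ Gaussian vectors without error takes $\Omega(N\ln N)$ queries even when all of them are known in advance, although their labels carry only $O(N\ln\ln N)$ bits. Thus the classical counting bound for point location by linear decision trees is not tight.

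## 1 Introduction

In learning with expert advice, a forecaster repeatedly combines the predictions of several experts and is then told the outcome [19, 6]. Outcomes are often the expensive part of the data. Cesa-Bianchi, Lugosi and Stoltz [7] found the worst-case regret under a fixed budget of labels. Zhao, Hoi and Zhuang [25] asked for forecasters that stay accurate with as few questions as possible. Their forecasters skip a query whenever a *confidence condition* holds, but they come with no bound on the number of queries. Castro, Hellström and van Erven [5] obtained roughly $\sqrt T$ queries when one expert is better than the others by a fixed gap.

This paper studies the strongest form of accuracy, which is to make no mistakes. We assume that some weighted vote of the experts is correct, although each expert may be poor. If only the current instance can be queried, essentially every label may be needed, already with three experts [9]. We therefore allow questions about hypothetical advice vectors, known as membership queries.

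When all $T$ vectors are known in advance, this is the point location problem. It has been studied by Meyer auf der Heide [21], Meiser [20], Ezra and Sharir [11], Kane, Lovett and Moran [15, 16], and Hopkins, Kane, Lovett and Mahajan [14]; see [24] for a recent account. The benchmark in this literature is the logarithm of the number of possible labelings, which is of order $N\ln(T/N)$. The general upper bound of [14] exceeds it by a factor $N^{o(1)}$.

We show that an extra factor is necessary, and in the online problem we find it exactly:

1. We construct a deterministic forecaster that never errs and asks $O\big(N\ln(T/N)\ln N/\ln\ln N\big)$ queries in expectation, for $T\ge N\ln N$ (Theorem 6).
2. We prove a matching lower bound for all randomized forecasters. A weaker form, still above the counting bound, holds for forecasters that make some mistakes (Theorem 7 and Corollary 8).
3. We show that the counting bound can be too small by a factor of order $\ln N/\ln\ln N$ even when the whole sequence is known in advance (Theorem 9). To our knowledge, this is the first lower bound for point location with unrestricted linear queries that exceeds the counting bound by an unbounded factor.

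Several ingredients come from earlier work. The confidence condition is that of Cohn, Atlas and Ladner [8]. Repeated sampling from the unresolved instances follows Kane, Lovett, Moran and Zhang [17]. Charging many searches to one shrinking list of candidates is Fredman's idea [12], also used in [16]. We use barycentric spanners [2], a sampling argument for spanning forests in the style of [18], and a weak form of Goemans's lemma on subset sums [22]. Theorem 9 combines a volume argument for decision trees, as in [3], with Gluskin's method for random polytopes [13].

Section 2 gives the setting and the background results. Section 3 constructs and analyzes the forecaster. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setting and Background

In round $t$ the forecaster receives an advice vector $a_t\in\mathbb R^N$, whose $i$-th coordinate is the signed score of expert $i$. The vectors $a_1,\dots,a_T$ are independent draws from an unknown distribution $\mathcal D$. The outcome is

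$$y_t=\mathbf 1[\langle w,a_t\rangle\ge0]$$

for an unknown $w\in\mathbb R^N$. Positive scaling does not change outcomes, so one may equally take the advice in $[-1,1]^N$.

After seeing $a_t$, the forecaster may ask any number of *queries*. A query is a vector $q\in\mathbb R^N$, and its answer is $\mathbf 1[\langle w,q\rangle\ge0]$. The two queries $\pm q$ reveal whether $\langle w,q\rangle$ is positive, negative or zero. The forecaster then predicts $y_t$ and receives no other feedback.

Let $Q$ be the total number of queries and $L_T$ the number of mistakes, which is also the regret against the best weighted vote. Following [23], call a forecaster *reliable* if $L_T=0$ almost surely for every $w$ and $\mathcal D$. We want to determine

$$Q^*(N,T)=\inf_{\text{reliable}}\ \sup_{w,\mathcal D}\ \mathbb E\,Q .$$

Computation is not restricted. All implied constants are absolute, and $N$ is at least a sufficiently large absolute constant.

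Any $H\ge N$ linear forms on $\mathbb R^N$ have at most $(2eH/N)^N$ sign patterns, zeros included (see the proof of [16, Lemma 2.1]). So the outcomes carry $O(N\ln(2T/N))$ bits for $T\ge N$. For comparison, we recall the zero-error bound for a pool known in advance.

**Theorem 1** ([14]). *For any $T$ vectors in $\mathbb R^N$, a randomized algorithm finds all their labels without error using $O(N\ln^2N\ln T)+N^{1+o(1)}$ queries in expectation.*

We do not use Theorem 1. Section 4 uses the following standard facts, where $g$ is a standard Gaussian vector.

- **(G1)** If $X_1,\dots,X_M$ are at pairwise distance at least $r$, then $\mathbb E\max_j\langle g,X_j\rangle\ge cr\sqrt{\ln M}$ (Sudakov). The variance of this maximum is at most $\max_j\|X_j\|^2$ [4].
- **(G2)** The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$. A symmetric convex body $K$ and its polar satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(2\pi e/N)^N$ (Blaschke–Santaló) [1].
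- **(G3)** For $T\ge N$, a $T\times N$ standard Gaussian matrix has operator norm at most $3\sqrt T$ with probability at least $1-e^{-T/2}$ [10].

## 3 Reliable Active Learning with Expert Advice

Call a vector $a$ *certified* if all weight vectors consistent with the answers so far give it the same label. This is our confidence condition.

The main task is to turn $O(m)$ sample vectors into a certificate for all but an $O(N/m)$ fraction of *future* vectors, using $O(m+N\ln m)$ queries. The difficulty is that the values $\langle w,a\rangle$ may lie on arbitrarily many scales. We first find a basis in which typical vectors have little cancellation. We then remove cancellation among the logarithms of the basis values. After that, sorting and binary search suffice.

*Notation.* Consider a list $a_1,\dots,a_n$ whose first $N$ members are linearly independent. Put $v_i(u)=\langle u,a_i\rangle$, and assume that $w$ lies in $\Omega=\{u:v_i(u)>0\text{ for all }i\}$. A *basis* is a set $B\subseteq[n]$ indexing $N$ independent vectors. For $a=\sum_{b\in B}c_b(a)a_b$ and $u\in\Omega$, define

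$$\tau_b(a)=|c_b(a)|v_b,\qquad \pi_b(a)=\frac{\tau_b(a)}{\sum_{b'\in B}\tau_{b'}(a)},\qquad \kappa_B(a)=\frac{\sum_{b\in B}\tau_b(a)}{|\langle u,a\rangle|},\qquad V_B=\frac{|\det(a_b)_{b\in B}|}{\prod_{b\in B}v_b}.$$

These are functions of $u$, evaluated at $w$ unless another point is named. A dependent set has $V=0$. An *anchor* of $a$ is an index $b\in B$ with $\pi_b(a)\ge1/(2N)$.

The number $\kappa_B(a)\ge1$ measures cancellation. It is the $\ell_1$ norm of the coordinates of $a/|\langle u,a\rangle|$ in the basis $(a_b/v_b)_{b\in B}$. Cramer's rule, the triangle inequality and Hadamard's inequality give

$$\frac{V_{B-b+i}}{V_B}=\frac{\tau_b(a_i)}{v_i},\qquad \kappa_{B'}(a)\le\kappa_B(a)\max_{b\in B}\kappa_{B'}(a_b),\qquad \frac{V_{B'}}{V_B}\le\prod_{i\in B'}\kappa_B(a_i).\tag{1}$$

We use two more observations.

- **Matching.** The ratio $V_{B'}/V_B$ is the absolute determinant of the matrix $(c_b(a_i)v_b/v_i)$, indexed by $i\in B'\setminus B$ and $b\in B\setminus B'$. Suppose this ratio is at least $\theta$, and all entries have absolute value at most $R$, where $R\ge1$. Expanding the determinant gives a perfect matching whose entries all have absolute value at least $\theta/(N!R^{N-1})$.
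- **Halving.** Given $M$ linear forms that are nonnegative at $w$, split them into two halves, keep the half with the larger sum, and repeat. With $\lceil\log_2M\rceil$ queries this finds a form worth at least $1/(2M)$ of the total.

*A short list of candidates.* Halving finds an anchor with $O(\ln N)$ queries, but we can afford only $O(1)$ per vector on average. The next lemma gives one short list of candidates that serves for every basis we will visit, however those bases are chosen.

Set $K=(4N)^n$ and $\delta=1/(100N^2)$. Call a basis $B$ *$t$-admissible* if $B\subseteq[t]$ and $\kappa_B(a_j)\le K$ at $w$ for all $j\le t$.

**Lemma 2.** *There is a set $Y\subseteq\Omega$, depending only on the list, with $\ln|Y|=O(N\ln n)$ and the following property. For every $w\in\Omega$ there is $u^*\in Y$ such that, for every $t$, every $t$-admissible $B$ and every $i\notin B$:*

*(a) the vectors $(\pi_b(a_i))_{b\in B}$ at $w$ and at $u^*$ are within $\ell_1$ distance $\delta$;*

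*(b) if $i\le t$, the values of $\ln\kappa_B(a_i)$ at $w$ and at $u^*$ differ by at most $\delta$.*

*Proof.* Let $\mathcal F$ be the family of sets $[t]\cup\{i\}$ with $N\le t\le n$ and $i\in[n]$, so that $|\mathcal F|\le n^2$. For each choice $\beta=(B_S)_{S\in\mathcal F}$ of a basis $B_S\subseteq S$ in every set, let

$$P_\beta(u)=\prod_{S\in\mathcal F}\Big(V_{B_S}(u)\prod_{i=1}^nv_i(u)\Big).$$

This is a polynomial of degree at most $n^3$, positive on $\Omega$. These polynomials span a space of dimension at most $R=(n^3+1)^N$.

Among them, select a basis of their span with largest absolute determinant. By Cramer's rule, every $P_\beta$ is a combination of the selected ones with coefficients in $[-1,1]$. So for each $u\in\Omega$, some selected choice $\beta(u)$ satisfies $P_{\beta(u)}(u)\ge\max_\beta P_\beta(u)/R$. The maximum factors over $S$. Hence the bases of $\beta(u)$ satisfy

$$V_{B'}(u)\le R\,V_{B_S}(u)\quad\text{for all }S\in\mathcal F\text{ and all bases }B'\subseteq S.\tag{2}$$

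Put $\gamma=\delta/(6N)$, $\theta=\gamma K^{-N}$ and $\eta=\theta/(N!R^{N-1})$. Classify the points $u\in\Omega$ first by $\beta(u)$. Then classify them by how each ratio $V_{B_S-b+i}/V_{B_S}$, for $S\in\mathcal F$, $b\in B_S$ and $i\in S\setminus B_S$, compares with each of the numbers

$$\eta e^{j\gamma},\qquad 0\le j\le\lceil\gamma^{-1}\ln(R/\eta)\rceil.$$

By (1), these are $n^{O(1)}$ linear comparisons. So there are $n^{O(N)}$ classes. Let $Y$ contain one point of each nonempty class, and let $u^*$ represent the class of $w$.

Fix $S$, and write $\rho_{B'}=V_{B'}/V_{B_S}$ for $N$-element sets $B'\subseteq S$. We claim that

$$\max\{\rho_{B'}(w),\rho_{B'}(u^*)\}\ge\theta\quad\Longrightarrow\quad|\ln\rho_{B'}(w)-\ln\rho_{B'}(u^*)|\le N\gamma.\tag{3}$$

Indeed, at the point where $\rho_{B'}\ge\theta$, (2) and the matching observation give a matching whose entries lie in $[\eta,R]$ in absolute value. At the other point each of these entries differs by a factor at most $e^\gamma$. Their product is a constant multiple of $\rho_{B'}$ as a function of $u$, which proves (3).

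Now let $B$ be $t$-admissible, let $i\notin B$, and take $S=[t]\cup\{i\}$. Put $\Sigma=\sum_{b\in B}\rho_{B-b+i}$. By (1),

$$\pi_b(a_i)=\rho_{B-b+i}/\Sigma,\qquad\kappa_B(a_i)=\Sigma/\rho_B.$$

At $w$, the last inequality of (1) gives $1/\rho_B\le K^N\kappa_B(a_i)$, so $\Sigma(w)\ge K^{-N}$. By (3),

$$\sum_{b\in B}|\rho_{B-b+i}(w)-\rho_{B-b+i}(u^*)|\le2N\gamma\,\Sigma(w)+N\theta\le\tfrac\delta2\,\Sigma(w).$$

Normalizing proves (a). If $i\le t$, then also $\rho_B(w)\ge K^{-N}\ge\theta$. Between the two points, $\ln\rho_B$ then changes by at most $\delta/6$ and $\ln\Sigma$ by at most $2\delta/3$. This proves (b). ∎

*Finding a basis with little cancellation.* We now charge the cost of all searches to the list $Y$.

**Lemma 3.** *Each of the following can be done with $O(n+N\ln n)$ queries:*

*(a) find an anchor of every $a_i$, $i>N$, in the basis $[N]$;*

*(b) find a basis $B$ with $\kappa_B(a_i)\le2N$ for all $i\in[n]$.*

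*Proof.* We maintain a subset of $Y$ that contains $u^*$. Suppose $B$ is $t$-admissible and $i\notin B$. Let $f$ be a partial sum of the numbers $\pi_b(a_i)$, or let $f=\ln\kappa_B(a_i)$ with $i\le t$. Comparing $f(w)$ with a constant takes one query, and $|f(w)-f(u^*)|\le\delta$.

To *check* $f$, take a median $\mu$ of $f$ over the remaining candidates and test whether $|f(w)-\mu|\le\delta$. This takes two queries. If $f(w)>\mu+\delta$, delete the candidates with $f\le\mu$, and act symmetrically if $f(w)<\mu-\delta$. A failed check deletes at least half of the candidates and never deletes $u^*$. So at most $\log_2|Y|$ checks fail in the entire procedure.

To estimate $\ln\kappa_B(a_i)$ within $\delta$, check it until a check succeeds.

To find an anchor, order $B$ and let $f_j$ be the sum of the first $j$ numbers $\pi_b(a_i)$. Since $f_0=0$ and $f_N=1$, for some $j$ the median of $f_j$ exceeds that of $f_{j-1}$ by at least $1/N$. Check both functions, starting again after any failure. If both checks succeed, the $j$-th index has $\pi_b(a_i)\ge1/N-2\delta\ge1/(2N)$.

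Thus any $O(n)$ operations of these two kinds cost $O(n+N\ln n)$ queries together. Since $[N]$ is $N$-admissible, (a) follows.

For (b), start with $B=[N]$. For $i=N+1,\dots,n$, find an anchor $b$ of $a_i$ and replace $B$ by $B'=B-b+i$. We have

$$\kappa_{B'}(a_b)=\frac{v_i+\sum_{b'\ne b}\tau_{b'}(a_i)}{\tau_b(a_i)}\le4N.$$

By (1), all $\kappa_B(a_j)$ with $j\le i$ are at most $(4N)^{i-N}$ after step $i$. So every basis used is admissible, and the final $B$ is $n$-admissible.

It remains to improve the bound from $K$ to $2N$. For each $i\notin B$, find an anchor $b(i)$ and an estimate $\hat\kappa_i$ within a factor $e^\delta$ of $\kappa_B(a_i)$. Divide $B$ into groups, initially singletons, and put $\theta_1=\delta/(N!K^N)$. For each $i\notin B$ in turn, test whether

$$\sum_{b\text{ outside the group of }b(i)}\pi_b(a_i)\le\theta_1.\tag{4}$$

If not, halving finds an outside index $b'$ with $\tau_{b'}(a_i)/\tau_{b(i)}(a_i)\in[\theta_1/(2N),\,2N]$. Binary search on the logarithm then finds $v_{b'}/v_{b(i)}$ within a factor $e^\delta$, using $O(\ln n)$ queries. Merge the two groups and repeat the test. There are fewer than $N$ merges, so this costs $O(n+N\ln n)$ queries. At the end, (4) holds for all $i\notin B$.

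In each group $G$, the measured ratios give numbers $\hat v_b$ within a factor $e^{N\delta}$ of $\lambda_Gv_b$, for one unknown scale $\lambda_G>0$. Assign each $i\notin B$ to the group $G$ of $b(i)$, and set

$$\hat v_i=\frac1{\hat\kappa_i}\sum_{b\in G\cap B}|c_b(a_i)|\hat v_b .$$

By (4), $\hat v_i$ is within a factor $e^{4N\delta}$ of $\lambda_Gv_i$.

Call a basis *balanced* if it has as many members in each group as $B$ has. For balanced bases $B'$, replacing $v$ by $\hat v$ estimates $V_{B'}$ up to a common factor, with multiplicative error at most $e^{4N^2\delta}=e^{0.04}$.

A basis $B^*$ that maximizes $V$ is balanced. Indeed, $V_{B^*}/V_B\ge1$, so the matching observation pairs $B^*\setminus B$ with $B\setminus B^*$ with $\pi_b(a_i)\ge1/(N!K^N)>\theta_1$ for each pair $(i,b)$. By (4), each pair lies in one group.

The balanced basis with the largest estimate therefore has $V\ge V_{B^*}/2$. In this basis, (1) gives $\tau_b(a_i)/v_i\le2$ for all $b$ and $i$, which proves (b). ∎

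*Finding a reference point.* Fix a basis $B$ and put $x_b=\ln v_b(w)$. To certify a future vector, we must also know which of its terms $\tau_b$ dominate. This depends on the differences $x_b-x_{b'}$, which are unbounded.

For $m\ge N$, put $\lambda=2\ln(2mN)$ and

$$\sigma_a(b,b')=\lambda+\ln\frac1{\pi_b(a)}+\ln\frac1{\pi_{b'}(a)},$$

which is infinite if either $\pi$ vanishes.

**Lemma 4.** *Given $m\ge N$ vectors with their anchors, $O(N\ln m)$ queries suffice to find $p\in\mathbb R^B$ such that $z=x-p$ satisfies*

$$|z_b-z_{b'}|\le202N\,\sigma_a(b,b')$$

*for each given vector $a$ and all $b,b'\in B$.*

*Proof.* Form a directed multigraph on $B$. For each given $a$ with anchor $b$, and each $b'\ne b$ with $c_{b'}(a)\neq0$, add an edge $e$ from $b$ to $b'$ with *slack*

$$s_e=\lambda+\ln\frac{\tau_b(a)}{\tau_{b'}(a)}=x_b-x_{b'}-o_e.$$

The offset $o_e$ is known. There are $M\le mN$ edges, and every slack is at least $\ln(2mN)$.

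Consider the nonzero absolute values of sums $\sum_e\epsilon_eo_e$ with $\epsilon_e\in\{0,\pm1\}$. There cannot be $M+1$ of them, each more than $(M+1)!$ times the next. Otherwise their coefficient vectors would satisfy a nontrivial integer relation with coefficients at most $M!$ in absolute value, and the largest value in that relation could not be cancelled. So these values meet only $m^{O(1)}$ intervals $(2^{h-1},2^h]$ with $h\in\mathbb Z$.

Let $\Theta$ consist of $0$ and, for each such $h$, the numbers $j2^h/(100N^2)$ with $1\le j\le100N^2$. Then $|\Theta|=m^{O(1)}$.

We grow a forest by merging components, starting from singletons. When an edge $f$ is added, binary search finds the largest $\hat s_f\in\Theta$ with $\hat s_f\le s_f$. When a component $C$ is created, we do the following.

1. Choose a root $r\in C$. Use the values $\hat s_f$ along the forest to estimate $x_b-x_r$ for all $b\in C$.
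2. For each edge $e$ from $b\in C$ to $b'\notin C$, define the proxy $\tilde s_e$ by replacing $x_b$ in $s_e$ with $x_r$ plus this estimate. Then $|\tilde s_e-s_e|\le\sum_f(s_f-\hat s_f)$, summed over the forest edges of $C$.
3. The quantities $v_re^{-\tilde s_e}$ are known linear forms in $w$. If $C$ has outgoing edges, use halving to find one, $e(C)$, whose proxy is within $\ln(2M)$ of the smallest. Then use binary search to find the least $\vartheta(C)\in\Theta\cup\{\infty\}$ with $\tilde s_{e(C)}\le\vartheta(C)$.

At each step, among the components with outgoing edges, take one with least $\vartheta(C)$ and add $e(C)$. Stop when no edge joins different components. Fewer than $2N$ components are created, so the cost is $O(N\ln m)$.

Choose $p$ so that $p_b-p_{b'}=o_f$ on each forest edge $f$ from $b$ to $b'$. On such an edge, $z_b-z_{b'}=s_f$. For an arbitrary edge $e$ from $b$ to $b'$, put $W=|p_b-p_{b'}-o_e|$. This is the absolute value of a $\{0,\pm1\}$ combination of offsets. Also

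$$W\le s_e+\sum_fs_f,\tag{5}$$

where $f$ runs over the forest path between $b$ and $b'$.

We claim that $W<100Ns_e$. Suppose not. Choose $h$ with $2^{h-1}<W\le2^h$ and put $\alpha=2^h/(100N)$. Then $s_e\le\alpha$ and $3\alpha\in\Theta$, and $\Theta$ has spacing at most $\alpha/N$ on $[0,2^h]$.

We show by induction that every edge added while the ends of $e$ are still separated has slack at most $4\alpha$. If this holds for the earlier edges, all current proxies have error at most $\alpha$. The component $C$ containing $b$ then has

$$\tilde s_{e(C)}\le s_e+\alpha+\ln(2M)\le3\alpha,$$

so $\vartheta(C)\le3\alpha$. The edge added next therefore has proxy at most $3\alpha$ and slack at most $4\alpha$, completing the induction. Now (5) gives $W\le4N\alpha=2^h/25<W$, a contradiction.

Thus $|z_b-z_{b'}|\le s_e+W\le101Ns_e$ on every edge. Any two indices with $\sigma_a(b,b')$ finite are joined through the anchor of $a$ by at most two edges, each of slack at most $\sigma_a(b,b')$. The lemma follows. ∎

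*Certifying future advice.* We now combine the two constructions.

**Theorem 5.** *Let $m\ge N$, and let $\mathcal D'$ be any distribution on $\{a:\langle w,a\rangle\ne0\}$. There is a deterministic procedure, independent of $w$ and $\mathcal D'$, that receives $3m$ independent draws from $\mathcal D'$ and asks $O(m+N\ln m)$ queries. Afterwards, a fresh draw is certified with probability at least $1-4N/m$, taken over all the draws.*

*Proof.* Find the sign of each coordinate of $w$. Some coordinate $w_j$ is nonzero. Add the unit vector $e_j$ to each $e_i$ with $w_i=0$, giving a basis on which $w$ does not vanish. Find the signs of all $3m$ draws. Negate vectors where necessary, so that the basis and the draws all have positive values. Split the draws into three samples of size $m$, and proceed as follows.

1. Apply Lemma 3(b) to the initial basis followed by the first sample. This gives a basis $B$.
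2. Apply Lemma 3(a) to the new list consisting of $B$ followed by the second sample. Then apply Lemma 4 to obtain $p$, and put $z=x-p$.
3. Sort the numbers $z_b$ by comparing the linear forms $e^{-p_b}v_b$. Call the $N-1$ differences between consecutive values *gaps*. Locate each gap by binary search among the thresholds defined next.

For a vector $a$ and indices $b,b'$ with nonzero coefficients, let

$$W_a(b,b')=\ln\frac{|c_b(a)|}{|c_{b'}(a)|}+p_b-p_{b'},\qquad\hat W_a(b,b')=1+|W_a(b,b')|.$$

Put $\Lambda=\lceil4000N^6\lambda\rceil$. The thresholds of $a$ are the numbers $j\hat W_a(b,b')/\Lambda$ with $0\le j\le\Lambda^2$. Step 3 uses the thresholds of all vectors in the third sample. For each gap it finds the largest threshold not exceeding it and the next larger one, if any. There are $m^{O(1)}$ thresholds, so the total cost is $O(m+N\ln m)$.

Let $a$ be a fresh draw. We consider three events. Each is bounded using the exchangeability of $a$ with one sample, conditionally on the earlier samples.

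*Event 1: $\kappa_B(a)\le2N^2$.* Orient $a$ positively and adjoin it to the list of Step 1. At most $N$ of the $m+1$ random vectors belong to every basis maximizing $V$. So with probability at least $1-N/(m+1)$, some maximizing basis $B^*$ avoids $a$. Then $\kappa_{B^*}(a)\le N$, and (1) gives the event.

*Event 2: $|z_b-z_{b'}|\le202N^2\sigma_a(b,b')$ for all $b,b'$.* For each vector $a'$ among $a$ and the second sample, join each pair $b\ne b'$ by an edge of weight $\sigma_{a'}(b,b')$ when this is finite. At most $N$ vectors contribute an edge to every minimum spanning forest. So with probability at least $1-N/(m+1)$, some minimum spanning forest uses no edge of $a$. The ends of each edge of $a$ are then joined by fewer than $N$ sample edges of no greater weight, and Lemma 4 gives the event.

*Event 3: adding the thresholds of $a$ would change none of the intervals found in Step 3.* These intervals have at most $2N$ endpoints. So this event has probability at least $1-2N/(m+1)$.

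It remains to show that the three events imply that $a$ is certified. Let $u$ be consistent with all answers, so that $v_b(u)>0$ for $b\in B$. Let $b$ maximize $\tau_b(a)$ at $w$. For $b'$ with $c_{b'}(a)\ne0$, put

$$\Delta_{b'}(u)=\ln\frac{\tau_b(a)}{\tau_{b'}(a)}=z_b(u)-z_{b'}(u)+W_a(b,b'),$$

where the ratio is evaluated at $u$ and $z_b(u)=\ln v_b(u)-p_b$. We claim that

$$\big|e^{-\Delta_{b'}(u)}-e^{-\Delta_{b'}(w)}\big|\le\frac1{4N^3}.\tag{6}$$

Write $\Delta=\Delta_{b'}(w)\ge0$ and $\hat W=\hat W_a(b,b')$. Since $\pi_b(a)\ge1/N$, we have $\sigma_a(b,b')\le\Delta+2\lambda$. Event 2 then gives $\hat W\le408N^2\lambda(\Delta+1)$.

At both $u$ and $w$, the difference $z_b-z_{b'}$ is the sum of the same gaps, with the same overall sign. By Event 3, each gap is either confined to an interval of length at most $\hat W/\Lambda$ or known to be at least $\Lambda\hat W$.

If some gap in the sum is of the second kind, the overall sign is positive, because $\Delta\ge0$. Both values of $\Delta_{b'}$ are then at least $\Lambda-1$, and (6) holds.

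Otherwise $|\Delta_{b'}(u)-\Delta|\le N\hat W/\Lambda\le\xi(\Delta+1)$, where $\xi=1/(8N^3)$. By the mean value theorem, the left side of (6) is at most $\xi(\Delta+1)e^{(1-\Delta)/2}\le2\xi$. This proves (6).

Finally,

$$\frac{\langle u,a\rangle}{|c_b(a)|v_b(u)}=\sum_{b':\,c_{b'}(a)\neq0}\operatorname{sign}(c_{b'}(a))\,e^{-\Delta_{b'}(u)}.$$

By Event 1, this has absolute value at least $1/(2N^2)$ at $w$. By (6), it changes by at most $1/(4N^2)$ between $w$ and $u$. Its sign is therefore the same at both points, so $a$ is certified. ∎

Algorithm 1 applies Theorem 5 repeatedly to the advice that fails the confidence condition.

---

**Algorithm 1** Reliable Active Forecaster

**Initialize** $m=\lceil4N\ln N\rceil$, an empty buffer, $\mathcal C=\emptyset$ and $\mathcal Z=\{0\}$.

**For** $t=1,\dots,T$:

1. Receive $a_t$.
2. If $a_t\in\mathcal C\cup\mathcal Z$, predict its implied label and go to the next round.
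3. Otherwise query $\pm a_t$ and predict the revealed label. If $\langle w,a_t\rangle=0$, replace $\mathcal Z$ by the span of $\mathcal Z$ and $a_t$. If not, put $a_t$ in the buffer.
4. If the buffer holds $3m$ vectors, run the procedure of Theorem 5 on them. Then let $\mathcal C$ be the set of all certified vectors, and empty the buffer.

---

**Theorem 6.** *Algorithm 1 makes no mistakes on any advice sequence. For every $w$, every $\mathcal D$ and every $T\ge N\ln N$,*

$$\mathbb E\,Q=O\Big(N\ln\frac TN\cdot\frac{\ln N}{\ln\ln N}\Big).$$

*Proof.* Every prediction is implied by the answers, so there are no mistakes. At most $N$ rounds enlarge $\mathcal Z$.

Call the period between two emptyings of the buffer an *epoch*. Apart from the rounds that enlarge $\mathcal Z$, an epoch costs $O(m+N\ln m)=O(N\ln N)$ queries.

Extend the stream indefinitely. Let $U_s$ be the set of vectors outside $\mathcal C$ with $\langle w,a\rangle\neq0$ at the start of epoch $s$. Put $\mu_s=\mathcal D(U_s)$, with $\mu_s=0$ if that epoch never starts. Given the past, the buffered vectors are independent draws from $\mathcal D$ conditioned on $U_s$. Certified vectors stay certified, so Theorem 5 gives

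$$\mathbb E\mu_s\le(4N/m)^{s-1}\le(\ln N)^{-(s-1)}.$$

Epoch $s$ can end by round $T$ only if the $T$ draws following its start include $3m$ members of $U_s$. By Markov's inequality, the expected number of completed epochs is at most

$$\sum_{s\ge1}\min\Big\{1,\ \frac T{3m}(\ln N)^{-(s-1)}\Big\}=O\Big(1+\frac{\ln(T/N)}{\ln\ln N}\Big).$$

There is at most one incomplete epoch. Since $\ln(T/N)\ge\ln\ln N$, the bound follows. ∎

*Remark.* The batch size balances two costs. A batch of order $N\ln N$ costs as much to label directly as to turn into a certificate, and it shrinks the unresolved probability by a factor $\ln N$. The next section shows that no forecaster does better.

## 4 Lower Bound Results

### 4.1 Online Forecasters

**Theorem 7.** *There are absolute constants $c,\ell_0>0$ such that the following holds. Let $\ell_0\le\ell\le\frac13\ln N$ and $T\ge N\ell$. For every randomized forecaster there are $w$ and $\mathcal D$ with*

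$$\mathbb E\,Q+\exp(e^\ell)\,\mathbb E\,L_T\ \ge\ c\,N\ln\frac TN\cdot\frac\ell{\ln\ell}.$$

*Proof.* We choose $(w,\mathcal D)$ at random and bound the average.

*The instance.* Let $k=N-1$ and $S=\lfloor\ln(T/N)/\ln\ell\rfloor\ge1$. Take independent standard Gaussian vectors $Z_1,\dots,Z_S$ in $\mathbb R^k$, and set

$$\theta_s=\sum_{j\le s}k^{-j}Z_j,\qquad\theta_0=0,\qquad w=(\theta_S,-1).$$

To draw from $\mathcal D$, choose a *level* $s\in[S]$ with probability proportional to $\ell^{-s}$. Then choose a standard Gaussian *direction* $g\in\mathbb R^k$ and output $(g,\langle g,\theta_{s-1}\rangle)$. Its label is

$$\mathbf 1[\langle g,X_s\rangle\ge0],\qquad X_s=k^s(\theta_S-\theta_{s-1})=Z_s+k^{-1}Z_{s+1}+\cdots.$$

Level $s$ has probability between $\ell^{1-s}/2$ and $\ell^{1-s}$.

Let $t_0=0$ and $t_s=\lfloor k\ell^s/100\rfloor\le T$ for $s\in[S]$. *Period $s$* consists of the rounds in $(t_{s-1},t_s]$. Call it *good* if it contains at least $k\ell/800$ rounds of level $s$, and at most $k/2$ rounds up to $t_s$ have level above $s$.

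The first count is binomial with mean at least $k\ell/400$. The second has mean at most $k/50$. So each period is good with probability at least $1/2$. We now condition on the sequence of levels.

*Information in the answers.* Let $E_s$ be the span of the directions of the rounds up to $t_s$ that have level above $s$. Let $\omega$ consist of all directions, the forecaster's random coins, and the projection of each $Z_s$ onto $E_s$. Let $Y_s$ be the projection of $Z_s$ onto $E_s^\perp$. Given $\omega$, the $Y_s$ are independent standard Gaussians in their subspaces.

The advice up to round $t_s$ is a function of $(\omega,Y_{<s})$. Indeed, if such a round involves $\langle g,Z_j\rangle$ with $j\ge s$, then its level exceeds $j$, and so $g\in E_j$.

Let $A$ be the string of all answers, and put $I_s=I(Y_s;A\mid\omega,Y_{<s})$, measured in nats. Encoding $A$ with an end symbol and using the chain rule gives

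$$\sum_sI_s\le H(A)\le(\mathbb E\,Q+1)\ln3.\tag{7}$$

*One round.* Suppose period $s$ is good and $I_s\le k\ell/640$. Let $t$ be a round of level $s$ in this period, with direction $g$. We claim that

$$\Pr(\text{a query is asked in round }t)+\exp(e^\ell)\Pr(\text{a mistake in round }t)\ge\tfrac12.\tag{8}$$

Let $\mathcal G$ be generated by $\omega$ without $g$, by $Y_{<s}$, and by the answers $A_{<t}$ before round $t$. The direction $g$ is not among those defining any $E_j$. It is therefore independent of $(\mathcal G,Z_1,\dots,Z_S)$. Whether the forecaster asks a query in round $t$ is determined by $(\mathcal G,g)$, and so is its prediction if it asks none.

Let $f$ be the conditional density of $Y_s$ given $\mathcal G$, relative to the standard Gaussian on $E_s^\perp$. The prefix $A_{<t}$ can be recovered from $(A,\omega,Y_{<s})$ by simulating the forecaster. Hence

$$\mathbb E\ln f(Y_s)=I(Y_s;A_{<t}\mid\omega,Y_{<s})\le I_s.$$

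The negative part of $\ln f(Y_s)$ has mean at most $1$. By Markov's inequality, $\ln f(Y_s)\le k\ell/16$ with probability at least $0.95$. Since $\mathbb E\|X_s-Z_s\|^2\le2/k$ and $k$ is large, the event

$$\mathcal E=\big\{\ln f(Y_s)\le k\ell/16,\ \ \|Z_s\|\le2\sqrt k,\ \ \|X_s-Z_s\|\le1\big\}$$

has probability at least $0.9$. So $\Pr(\mathcal E\mid\mathcal G)\ge1/2$ with probability at least $0.8$. Fix such a value of $\mathcal G$, and let $\nu$ be the law of $(X_s,Y_s)$ given $\mathcal G$ and $\mathcal E$.

Put $\varepsilon=e^{-\ell/4}$, so that $\varepsilon\sqrt k\ge1$. If two draws from $\nu$ have their $X_s$ within $\varepsilon\sqrt k$, then their $Y_s$ are within $3\varepsilon\sqrt k$. Since $\dim E_s^\perp\ge k/2$, (G2) shows that a ball of that radius has Gaussian measure at most $(7\varepsilon)^{k/2}$. For large $\ell_0$, two independent draws are therefore this close with probability at most

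$$2e^{k\ell/16}(7\varepsilon)^{k/2}\le e^{-k}.$$

Take $M=\lfloor\exp(e^\ell)/20\rfloor\le e^{\sqrt k}$ independent draws $X^1,\dots,X^M$ of $X_s$ from $\nu$. With probability at least $0.99$ they are pairwise at least $\varepsilon\sqrt k$ apart. In that case, by (G1), $\max_j\langle g,X^j\rangle$ has mean at least $c'e^{\ell/4}\sqrt k$ and variance at most $9k$. For large $\ell_0$ it is positive with probability at least $0.99$. By symmetry, the minimum is negative with the same probability. So both labels occur among the $M$ draws with probability at least $0.97$.

Let $\beta(g)$ be the $\nu$-probability of the rarer label. Given $g$, both labels occur with probability at most $M\beta(g)$. Hence $\beta(g)\ge1/(10M)$ with probability at least $0.87$.

Altogether, with probability at least $0.8\cdot0.87>1/2$, each label has conditional probability at least $1/(20M)\ge\exp(-e^\ell)$ given $(\mathcal G,g)$. In that case the forecaster either asks a query or errs with at least this probability. This proves (8).

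*Summing over periods.* Each good period either has $I_s>k\ell/640$ or, by (8), contributes at least $k\ell/1600$ to $\mathbb E\,Q+\exp(e^\ell)\mathbb E\,L_T$. With (7), this gives

$$\frac{k\ell}{1600}\cdot\#\{\text{good periods}\}\le(\mathbb E\,Q+1)\ln3+\mathbb E\,Q+\exp(e^\ell)\,\mathbb E\,L_T.$$

Now average over the levels. The expected number of good periods is at least $S/2$, and the theorem follows. ∎

**Corollary 8.** *The optimal number of queries of a reliable forecaster is*

$$Q^*(N,T)=\begin{cases}\Theta(T),&T\le N\ln N,\\[4pt]\Theta\Big(N\ln\dfrac TN\cdot\dfrac{\ln N}{\ln\ln N}\Big),&T\ge N\ln N.\end{cases}$$

*Moreover, let $T\ge N\ln N$, and suppose a forecaster guarantees $\mathbb E\,L_T\le\sqrt N\ln T$ for all $w$ and $\mathcal D$. Then for some $w$ and $\mathcal D$,*

$$\mathbb E\,Q=\Omega\Big(N\ln\frac TN\cdot\frac{\ln\ln N}{\ln\ln\ln N}\Big).$$

*Proof.* The upper bounds come from querying every round and from Theorem 6.

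For $T\ge N\ell_0$, the lower bounds on $Q^*$ follow from Theorem 7 with $\ell=\min\{T/N,\frac13\ln N\}$. For $T<N\ell_0$, let $\mathcal D$ be uniform on the unit coordinate vectors and $w$ uniform on $\{\pm1\}^N$. In expectation $\Omega(T)$ distinct vectors appear. Their labels are independent fair bits that the answers must determine, so $\mathbb E\,Q=\Omega(T)$.

For the last statement take $\ell=\ln\ln N-1$. Then $\exp(e^\ell)\mathbb E\,L_T\le N^{1/e+1/2}\ln T$, which is negligible compared with $N\ln(T/N)$. ∎

### 4.2 Forecasters That Know All Advice in Advance

Theorem 7 uses the independence of each new direction from the earlier queries. When the pool is known, queries can be tailored to it. The counting bound still fails.

**Theorem 9.** *Let $T\ge240N$, and let $a_1,\dots,a_T$ be independent standard Gaussian vectors in $\mathbb R^N$. With probability at least $1-2e^{-T/2}$, the following holds. Every randomized algorithm that knows these vectors and labels them all without error asks $\Omega(\min\{T,N\ln N\})$ queries in expectation, for $w$ uniform in $[-1,1]^N$.*

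*Proof.* Let

$$Q_0=\Big\lfloor\min\Big\{\frac T{120},\ \frac N{16}\log_2N\Big\}\Big\rfloor,\qquad J=Q_0+2N\le\frac T{60}.$$

Call a polytope $P\subseteq[-1,1]^N$ *large* if it has at most $J$ facets and volume at least $2^NN^{-N/8}$. We show that, with the stated probability, no large polytope has all $T$ labels constant on its interior.

This suffices. After fixing the coins, the algorithm is a binary decision tree with at most $2^{Q_0}$ leaves of depth at most $Q_0$. Each such leaf corresponds to a polytope with at most $J$ facets, and the labels are constant on its interior. So $\Pr(Q\le Q_0)\le2^{Q_0}N^{-N/8}\le1/2$.

*From a large polytope to a lattice polytope.* Assume the event in (G3), and suppose $P$ is large with constant labels. Since

$$\int_P\operatorname{vol}\big(P\cap(2x-P)\big)\,dx=2^{-N}(\operatorname{vol}P)^2,$$

there is $x\in P$ for which $K=(P-x)\cap(x-P)$ has volume at least $N^{-N/8}$. Write $K=\{u:|\langle q_j,u\rangle|\le1,\ j\le J\}$, so that $K^\circ=\operatorname{conv}(\pm q_j)$. Since $K\subseteq[-1,1]^N$, its polar contains the $\ell_1$ unit ball.

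For $u\in K$, both $x+u$ and $x-u$ lie in $P$. Hence $|\langle a_t,u\rangle|\le|\langle a_t,x\rangle|$ for every $t$. By (G3), $\sum_t\langle a_t,x\rangle^2\le9TN$. So at least half of the vectors $a_t$ lie in $5\sqrt N\,K^\circ$.

Round each $Nq_j$ to a nearest integer vector $z_j$, and let

$$H=\operatorname{conv}(\pm z_1,\dots,\pm z_J,\pm e_1,\dots,\pm e_N).$$

The rounding errors have $\ell_1$ norm at most $N/2$, so they lie in $\frac N2K^\circ$. Comparing support functions gives $\frac N2K^\circ\subseteq H\subseteq\frac{3N}2K^\circ$. With (G2), we obtain

$$\operatorname{vol}H\le26^NN^{N/8},\qquad\text{and at least half of the }a_t\text{ lie in }\tfrac{10}{\sqrt N}H.\tag{9}$$

*Counting the lattice polytopes.* Any $N$ of the vectors $z_j,e_i$ span a cross-polytope inside $H$. By the volume bound, their absolute determinant is at most $D=N^{2N}$.

Let $D_j$ be the largest absolute determinant of $N$ vectors among $e_1,\dots,e_N,z_1,\dots,z_j$, so that $D_0=1$. There are at most $D^J$ possible sequences $(D_j)$. Fix one.

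Given $z_1,\dots,z_{j-1}$, take a basis attaining $D_{j-1}$. By Cramer's rule, the coordinates of $z_j$ in this basis are at most $D_j/D_{j-1}$ in absolute value. Each half-open fundamental cell of the basis contains exactly $D_{j-1}$ integer points. So there are at most $(4D_j/D_{j-1})^ND$ choices for $z_j$. The product over $j$ telescopes. Since $J\ge2N$, the number of possible polytopes $H$ is at most

$$D^J\cdot4^{NJ}D^ND^J\le N^{6NJ}.$$

*The union bound.* For a fixed $H$ obeying the volume bound in (9), the set $\frac{10}{\sqrt N}H$ has Gaussian measure at most $(260/\sqrt N)^NN^{N/8}\le N^{-N/4}$. The probability that some $H$ satisfies (9) is therefore at most

$$N^{6NJ}\,2^T\,N^{-NT/8}\le2^TN^{-NT/40}\le e^{-T/2}.$$

Adding the failure probability of (G3) completes the proof. ∎

*Remark.* For $T=\lceil N\ln N\rceil$ the pool has only $2^{O(N\ln\ln N)}$ labelings. Yet arbitrary linear queries save at most a constant factor over asking for every label.

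## 5 Conclusion

We determined, up to absolute constants, how many queries are needed to forecast a weighted vote of many experts without mistakes under an arbitrary advice distribution. Beyond $N\ln N$ rounds, the answer exceeds the counting bound by a factor of order $\ln N/\ln\ln N$. The same factor appears for a known pool of $N\ln N$ random vectors.

Several limitations remain. The forecaster relies on synthesized queries and noise-free answers. Its list of candidates is exponentially large, so it is not computationally efficient. When mistakes are allowed, Theorem 7 gives a lower bound for which we have no matching forecaster. Finally, for known pools much larger than $N\ln N$, this paper does not give matching bounds.
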